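\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,algorithm,hyperref}
\usepackage[noend]{algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\EqReg}{\mathrm{EqReg}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Price of No-Regret in Non-stationary Multi-agent Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well players can track the equilibria of a changing game from bandit feedback when each of them insists on low regret against arbitrary opponents. \citet{jiang} name such algorithms as their ultimate goal, and they also ask for lower bounds. We answer both questions for matrix games with communicating players. Suppose the game has total variation $\Delta\ge1$ over $T$ rounds, and each player is allowed regret $\Ot(B)$, where $\sqrt T\le B\le\Delta^{1/3}T^{2/3}$. Then the optimal cumulative equilibrium gap is
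\[
\widetilde\Theta\Big(T\cdot\min\Big\{\sqrt{\Delta/B},\;B^{-1/3}+(\Delta/T)^{1/4}\Big\}\Big).
\]
A similar formula holds for the number of switches. For $B=\sqrt T$, the rate passes through three regimes as $\Delta$ grows: $\Delta^{1/2}T^{3/4}$, a plateau at $T^{5/6}$, and $\Delta^{1/4}T^{3/4}$. The lower bound holds for centralized algorithms in $3\times2$ zero-sum games with known $\Delta$. The upper bound holds for Nash equilibria of general-sum games with any number of players and unknown $\Delta$. It uses equilibrium tests that turn the gap they detect into negative regret, which then pays for exploration.
\end{abstract}

\section{Introduction}

A learning rule for a multi-agent system is usually judged in two ways. If everyone adopts it, play should stay close to equilibrium. If only one player adopts it, she should do almost as well as her best fixed action, whatever the others do. In a fixed game the two requirements go together, since the average play of no-regret learners approaches the set of coarse correlated equilibria \citep{cbl}.

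In a changing game, the first requirement concerns the current payoffs, while the second concerns the whole history. Under bandit feedback, players must keep trying unused actions to notice a change, and these trials cost regret. \citet{jiang} gave general algorithms for tracking equilibria in this setting. Their cumulative equilibrium gap is $\Ot(\Delta^{1/4}T^{3/4})$ for known total variation $\Delta$, $\Ot(\Delta^{1/5}T^{4/5})$ for unknown $\Delta$, and $\Ot(L^{1/4}T^{3/4})$ for $L$ switches. These guarantees assume that every player obeys. The authors leave open how to protect each player against arbitrary opponents, and what the lower bounds are.

In this work, we show that the two requirements conflict, and we determine the trade-off between them up to logarithmic factors and factors depending on the size of the game.

\subsection{Main Contributions and Novelties}

\textbf{1. Lower bounds for no-regret players (Section \ref{sec:lower}).} A player might hope to recover the cost of exploration by exploiting what she discovers. We identify two ways in which a second player prevents this, even when the games are fixed in advance. One consequence is that the unconstrained rate $\Delta^{1/3}T^{2/3}$ requires individual regret of the same polynomial order.

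\noindent\textbf{2. Turning a regret budget into tracking (Section \ref{sec:warmup}).} We show that players who may each lose $W$ can follow about $W\epsilon$ changes at accuracy $\epsilon$. The construction handles Nash equilibria of general-sum games and does not require uniqueness.

\noindent\textbf{3. Tests that earn a regret budget (Section \ref{sec:main}).} We design a test whose profit is proportional to the tester's equilibrium gap, and we schedule it at a rate proportional to her accumulated capital. The resulting algorithm matches the lower bound without knowing $\Delta$ or $L$.

Table \ref{tab} shows the result for players with $\Ot(\sqrt T)$ regret. The algorithm uses communication, but a player's own guarantee does not depend on the messages being true. Our results are statistical: the algorithm computes fixed points and is not computationally efficient.

\begin{table}[h]
\centering
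\begin{tabular}{l|l||l|l}
\hline
Total variation & Optimal rate & Switches & Optimal rate\\
\hline
$1\le\Delta\le T^{1/6}$ & $\Delta^{1/2}T^{3/4}$ & $1\le L\le T^{1/3}$ & $LT^{1/2}$\\
$T^{1/6}\le\Delta\le T^{1/3}$ & $T^{5/6}$ & $T^{1/3}\le L\le T^{1/2}$ & $T^{5/6}$\\
$T^{1/3}\le\Delta\le T$ & $\Delta^{1/4}T^{3/4}$ & $T^{1/2}\le L\le T$ & $L^{1/3}T^{2/3}$\\
\hline
\end{tabular}
\caption{Optimal dynamic equilibrium regret when every player has $\Ot(\sqrt T)$ individual regret. One algorithm attains all six entries. Without the constraint, the rates are $\Delta^{1/3}T^{2/3}$ and $\sqrt{LT}$.}
\label{tab}
\end{table}

\subsection{Related Work}

\textbf{Non-stationary multi-agent learning.} We use the performance measure of \citet{jiang}. With full-information feedback, \citet{zhang} bound individual regret and duality gap simultaneously in time-varying zero-sum games, and \citet{anag} analyze no-regret dynamics in several classes of time-varying games. Exploration is unnecessary with that feedback. \citet{duvo} study tracking in strongly monotone games. \citet{cardoso} show that individual regret is incompatible with matching the value of the time-averaged game. That benchmark can be missed even by players who are at equilibrium in every round \citep{zhang}. Such players have no positive regret in either of our senses, so our trade-off is purely informational. \citet{panageas} combine no-regret and Nash guarantees in stationary congestion games. \citet{liu26} study one learner facing non-stationary opponents under a value-based benchmark.

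\noindent\textbf{Static and dynamic regret for a single agent.} The rates $\sqrt{LT}$ and $\Delta^{1/3}T^{2/3}$ are classical for bandits \citep{auer02,besbes}, and multi-scale tests attain them without prior knowledge \citep{auer19,weiluo}. \citet{marinov} show that optimal static and switching regret are incompatible against an adaptive adversary. The closest work to ours is \citet{qian}. For noiseless losses, they prove that the product of the two regrets is $\Omega(LT)$ against an adaptive adversary, and that the conflict disappears against an oblivious adversary when $L$ is known. We borrow their idea of paying for exploration with negative static regret. Our lower bound shows how far this idea can go in games with noisy rewards.

\noindent\textbf{Tools.} We use EXP3-IX \citep{neu}, inverse gap weighting \citep{abe,foster20}, and exponential weights over switching sequences \citep{herbster}. Fixed points of the players' responses to a common estimate appear in \citet{kakade} and \citet{foster23}. Our accounts resemble the budgets of conservative bandits \citep{wu}, and our test schedule resembles methods with small regret to a fixed baseline \citep{evendar}.

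\section{Preliminaries}

There are $m$ players. Player $i$ has an action set $\A_i$ of size at most $A$, and $\A=\A_1\times\cdots\times\A_m$. A game is a tuple $u=(u_1,\dots,u_m)$ of functions $u_i:\A\to[0,1]$, extended to distributions by taking expectations. A sequence of games $u^1,\dots,u^T$ is fixed before play. In round $t$ the players act simultaneously, producing $a^t\sim\pi^t$. Player $i$ then observes a reward $r_i^t\in[0,1]$ with conditional mean $u_i^t(a^t)$. Players may exchange messages between rounds.

\noindent\textbf{Non-stationarity measure.} Let $\|u\|_\infty=\max_{i,a}|u_i(a)|$. A sequence has \emph{budget} $(\Delta,L)$, where $0\le\Delta,L\le T$, if
\[
\sum_{t<T}\|u^{t+1}-u^t\|_\infty\le\Delta\qquad\text{and}\qquad\#\{t<T:u^{t+1}\ne u^t\}\le L .
\]
\citet{jiang} use an $\ell_1$ norm. It dominates ours, and the two agree up to a constant on our lower-bound instances.

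\noindent\textbf{Two notions of regret.}

\begin{definition}
The dynamic equilibrium regret is $\EqReg=\sum_{t\le T}\Gap^t(\pi^t)$, where
\[
\Gap^t(\pi)=\max_i\max_{a'\in\A_i}\big(u_i^t(a',\pi_{-i})-u_i^t(\pi)\big).
\]
\end{definition}

This is the coarse correlated equilibrium (CCE) gap, which is at most the correlated equilibrium (CE) gap. On product distributions both equal the Nash equilibrium (NE) gap. Our lower bound allows correlated policies and our algorithm plays product policies, so both results apply to all three notions.

\begin{definition}
The individual regret of player $i$ against $a'\in\A_i$ is
\[
\Reg_i(a')=\sum_{t\le T}\big(u_i^t(a',a^t_{-i})-u_i^t(a^t)\big).
\]
An algorithm is \emph{$B$-safe} on a set of sequences if, on each of them, $\E[\Reg_i(a')]\le B$ for all $i$ and $a'$ when all players follow it.
\end{definition}

The lower bound assumes only this weak property. The algorithm guarantees more, namely a high-probability bound against arbitrary opponents.

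\noindent\textbf{Size of the game.}

\begin{assumption}\label{asp}
For each $i$, a set $\mathcal F_i$ of at most $e^D$ functions $\A\to[0,1]$ is known, with $D\ge1$, such that every $u_i^t$ is within $1/T$ of a member of $\mathcal F_i$ in the sup norm.
\end{assumption}

This always holds with $D=O(A^m\log T)$. If the payoffs lie in a known linear space of dimension $d$, then $D=O(d\log T)$ suffices. Thus $D$ is polynomial in $m$ for polymatrix and congestion games. The notation $\Ot$ hides polynomials in $m$, $A$, $D$ and $\log(T/\delta)$, where $\delta$ is the failure probability.

\noindent\textbf{The rate.} Our bounds are stated in terms of
\[
\Psi(B)=\min\big\{\alpha,\;B^{-1/3}+\beta\big\},\qquad
\alpha=\min\Big\{\sqrt{\Delta/B},\,L/B\Big\},\qquad
\beta=\min\Big\{(\Delta/T)^{1/4},\,(L/T)^{1/3}\Big\}.
\]

\section{Challenges for No-Regret Players}\label{sec:lower}

Checking an unused action to accuracy $\epsilon$ takes about $\epsilon^{-2}$ samples. If the action is worse by $\epsilon$, the check costs $1/\epsilon$ regret. An allowance of $B$ therefore pays for about $B\epsilon$ checks, and further checks must be financed by the successful ones. Two zero-sum games show what can go wrong. In both, the row player maximizes.

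The first obstacle is that exploiting a discovery gives the opponent a reason to deviate. Take rows and columns $\{0,1\}$, a parameter $s\ge\epsilon$, and
\begin{equation}\label{eq:game1}
M^{\pm}=\begin{pmatrix}0&s\\ \pm\epsilon&-1\end{pmatrix}.
\end{equation}
In $M^+$, row $1$ gains $\epsilon$ against column $0$. But if it is played with probability much above $s$, the column player has a large gap. For $s=\epsilon$, players who stay near equilibrium earn only about $\epsilon^2$ per round. Over the whole horizon this pays for about $T\epsilon^3$ checks.

The second obstacle is that the benchmark can move with the discovery. Take rows $a\in\{-1,0,1\}$, columns $b\in\{-1,1\}$, a parameter $\theta\in[-1,1]$, and
\begin{equation}\label{eq:game2}
M_\theta(a,b)=a(b-\theta)-\epsilon|a|.
\end{equation}
The column player must keep her mean action near $\theta$, and only the rows $\pm1$ reveal $\theta$. Let $\theta$ follow a random walk. Compare the row player with row $0$, and the column player with the mixture whose mean is the \emph{final} value of $\theta$. By the martingale property, each informative round adds exactly $\epsilon$ to the expected sum of the two regrets, and no round reduces it. A walk with steps of order $\epsilon$ stays in $[-1,1]$ for about $\epsilon^{-2}$ steps. This obstacle therefore applies when $B\epsilon\ll\epsilon^{-2}$, which explains the term $B^{-1/3}$.

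\begin{proposition}\label{prop:lower}
Let $0<\epsilon\le1/4$ and let $J\le T$ be a positive integer. Consider all sequences of $3\times2$ zero-sum games with at most $J-1$ switches, each of size at most $\epsilon$. Suppose an algorithm is $B$-safe on them, and that
\[
\text{(a) } J\ge200(B\epsilon+T\epsilon^3)\qquad\text{or}\qquad\text{(b) } 200B\epsilon\le J\le\frac1{64\epsilon^2}.
\]
Then $\E[\EqReg]\ge\epsilon T/2048$ on one of these sequences.
\end{proposition}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for $1\le B\le T$. If an algorithm is $B$-safe on all sequences of $3\times2$ zero-sum games with budget $(\Delta,L)$, then on one of them
\[
\E[\EqReg]\ge c\,T\,\Psi(B).
\]
The algorithm may be centralized and may know $\Delta$ and $L$.
\end{theorem}

\section{Warm-Up: Spending a Regret Budget}\label{sec:warmup}

We first describe how a player converts a given budget into tracking. Fix $B\in[\sqrt T,T]$, and let $\iota=C\log(2mAT/\delta)$ for a large absolute constant $C$. The algorithm has one tuning parameter $P$, a sufficiently large fixed polynomial in $m,A,D,\iota$. We write $X\lesssim Y$ if $X\le\Lambda Y$ for a fixed polynomial $\Lambda$ in $m,A,D,\iota$ that \emph{does not depend on $P$}. We assume $B\ge P$, since otherwise $T\le P^2$ and the final bounds are trivial.

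Lemmas \ref{lem:master}--\ref{lem:capital} describe the parts of Algorithm \ref{alg}. They hold together on an event of probability at least $1-\delta$.

\noindent\textbf{Master.} EXP3-IX with learning rate $\eta$ starts from the uniform distribution $p$ on its arms. It draws $e\sim p$, observes a loss $\ell\in[0,1]$, multiplies $p(e)$ by $\exp(-\eta\ell/(p(e)+\eta))$, and renormalizes. Each player runs one copy with $\eta=1/B$, called her \emph{master}. Its arms are her actions and her currently open \emph{advisers}. Adviser $e$ proposes a mixed strategy $z_e^t$. Averaging the arms' strategies under $p$ gives the player's \emph{base strategy} $x_i^t$.

\noindent\textbf{Accounts.} A \emph{component} $e$ is an open adviser or a tester that is running a test (Section \ref{sec:main}). It has a strategy $z_e^t$, a rate $\rho_e$, and a \emph{balance} that starts at zero. In every round, player $i$ privately selects one of the following options.
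\begin{itemize}
\item With probability $1/2$, she plays the strategy of the arm drawn by her master and gives the master loss $1-r_i^t$. Under all other options the master receives loss $0$.
\item For each component $e$, with probability $\rho_e$, she plays $z_e^t$ and adds $r_i^t$ to its balance. This is a \emph{trial} of $e$.
\item For each component $e$, with probability $\rho_e$, she plays $x_i^t$ and subtracts $r_i^t$ from its balance.
\item With the remaining probability, she plays $x_i^t$.
\end{itemize}
The rates will sum to at most $1/4$. Her actual mixed strategy is
\begin{equation}\label{eq:pi}
\pi_i^t=x_i^t+\sum_e\rho_e(z_e^t-x_i^t).
\end{equation}
When all players follow the algorithm, which we call \emph{self-play}, define her payoff vector and her \emph{base gap} by
\[
v_i^t=u_i^t(\cdot,\pi_{-i}^t),\qquad g_i^t=\max_av_i^t(a)-\ip{v_i^t}{x_i^t}\in[0,1].
\]

\begin{lemma}\label{lem:master}
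In self-play, the following hold for every player $i$ and time $\tau$.
\begin{enumerate}
\item[(i)] For each action $a'$, $\sum_{t\le\tau}(v_i^t(a')-\ip{v_i^t}{x_i^t})\lesssim B$. For each adviser $e$, $\sum_t\ip{v_i^t}{z_e^t-x_i^t}\lesssim B$, summing over the rounds $t\le\tau$ in which it is open.
\item[(ii)] The balance of $e$ is within $\iota B$ of $\sum_t\rho_e\ip{v_i^t}{z_e^t-x_i^t}$, summing over the rounds $t\le\tau$ in which it is a component.
\end{enumerate}
For a player facing arbitrary opponents, the same holds with probability $1-\delta/2$ and with $v_i^t=u_i^t(\cdot,a_{-i}^t)$.
\end{lemma}

\noindent\textbf{Advisers.} An adviser has a scale $\epsilon\ge B/T$, a budget $W\le\epsilon T$, and the rate
\[
\rho=\frac{W}{P\epsilon T}.
\]
It estimates the player's payoff function from its trials in \emph{regular rounds}, meaning rounds outside tests. A sequence $f\in\mathcal F_i^T$ with $j$ constant pieces has weight
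\[
(2Te^D)^{-j}\exp\Big(-\tfrac12\sum_s\big(f^s(a^s)-r_i^s\big)^2\Big),
\]
where $s$ ranges over these past trials. The estimate $\hat u^t$ is the weighted average of $f^t$. Given an announced product profile $\sigma$, the adviser sets $\hat v=\hat u^t(\cdot,\sigma_{-i})$ and proposes
\begin{equation}\label{eq:igw}
z_e^t(a)=\frac1{\nu+(\max_{a'}\hat v(a')-\hat v(a))/\epsilon},
\end{equation}
where $\nu\in[1,A]$ is the unique normalizing constant.

\noindent\textbf{Coordination.} After each round, every player broadcasts her random draws, her action and her reward. In self-play, player $1$ can therefore reconstruct everyone's state. Equations \eqref{eq:pi} and \eqref{eq:igw} define a continuous map $\sigma\mapsto\pi^t$ on a product of simplices, which has a fixed point by Brouwer's theorem. Before each regular round, player $1$ announces the lexicographically smallest one. Hence $\pi^t=\sigma$ in self-play. Missing or malformed messages are replaced by fixed defaults.

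\begin{lemma}\label{lem:adviser}
Let $J(\epsilon)=1+\min\{L,\Delta/\epsilon\}$. In self-play, an adviser $e$ of player $i$ with scale $\epsilon$ and rate $\rho$ satisfies
\[
\sum_{t\text{ regular},\ e\text{ open}}\Big(\max_av_i^t(a)-\ip{v_i^t}{z_e^t}\Big)\lesssim\epsilon T+\frac{J(\epsilon)}{\rho\epsilon}.
\]
\end{lemma}

\begin{remark}
If $J(\epsilon)\le W\epsilon/P$, this bound is $\lesssim\epsilon T$. The trials then cost $\lesssim\rho\epsilon T=W/P$, and the master does nearly as well as the adviser. Taking $W=B$ leads to the term $\alpha$ in $\Psi$. The term $\beta$ needs the larger budget $W=\epsilon^2T$, which the player has to earn.
\end{remark}

\section{Earning a Regret Budget}\label{sec:main}

We use the scales
\[
\mathcal E=\{2^{-j}:j\ge0,\ 2^{-j}\ge B/T\},\qquad
\mathcal E'=\{\epsilon\in\mathcal E:\epsilon^3B\ge1,\ \epsilon^2T\ge B\}.
\]
Each player has an adviser with budget $B$ for every $\epsilon\in\mathcal E$. She also has a \emph{tester} for every $\epsilon\in\mathcal E'$, whose task is to earn $\epsilon^2T$.

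\subsection{Profitable Tests}

A test at scale $\epsilon$ occupies the $n=\epsilon^{-2}$ rounds after a regular round $t$. During the test, every adviser of every player keeps its round-$t$ strategy. Masters and balances are updated as usual. The tester becomes a component with rate $1/8$. Its strategy is given by a fresh copy of EXP3-IX on $\A_i$ with learning rate $\epsilon$, which receives loss $1-r_i^s$ in its trials and $0$ otherwise.

For the analysis we set $u^s=u^T$ for $s>T$ and let a test in progress at time $T$ finish. Define the drift $\omega_t(n)=\max_{t\le s\le t+n}\|u^s-u^t\|_\infty$.

\begin{lemma}\label{lem:test}
In self-play, suppose player $i$ runs a test at scale $\epsilon$ after round $t$. The change $Z$ in the tester's balance satisfies $|Z|\le n$ and
\[
|Z-ng_i^t/8|\lesssim n\big(\epsilon+\omega_t(n)\big).
\]
\end{lemma}

\begin{remark}
The other players remain protected by their masters during a test. But a master moves by only $O(1/B)$ per round, and $n/B\le\epsilon$ exactly when $\epsilon\ge B^{-1/3}$. Above this threshold, the tester collects her gap before anyone reacts. Below it, Proposition \ref{prop:lower}(b) shows that no method can finance the exploration.
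\end{remark}

\subsection{Multi-scale Test Scheduling}

Tests disturb the equilibrium, and they can lose money when there is no gap. We therefore let their frequency grow only with their profits. The \emph{capital} $K$ of a tester is $Pn$ plus its balance. After each regular round, it requests a test with probability
\begin{equation}\label{eq:request}
\frac{\kappa K}{n},\qquad\text{where }\kappa=\frac1{P\epsilon T}.
\end{equation}
The test takes place if this is the only request among all players. The tester retires once $K\le Pn/2$ (\emph{failure}) or $K\ge Pn+\epsilon^2T$ (\emph{success}). A regular round together with the test that follows it, if any, is an \emph{epoch}.

\begin{lemma}\label{lem:capital}
In self-play, fix a tester of player $i$ at scale $\epsilon$ and the end $\tau$ of an epoch. Let $S$ be the sum of $g_i^t$ over the regular rounds $t\le\tau$ at which the tester has not retired.
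\begin{enumerate}
\item[(i)] Its tests occupy $\lesssim B+\epsilon T/P$ rounds.
\item[(ii)] Suppose $\sum_{t\le T}\omega_t(n)\le2\epsilon T$. Then it never fails, and $S\lesssim P\epsilon T$. If also $S\le\epsilon T$, its tests up to time $\tau$ occupy $\lesssim B$ rounds.
\end{enumerate}
\end{lemma}

\subsection{Main Algorithm}

\begin{algorithm}[h]
\caption{Self-Financed Equilibrium Tracking (player $i$)}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} horizon $T$, allowance $B\in[\sqrt T,T]$, failure probability $\delta$.
\State Open an adviser with budget $B$ for each $\epsilon\in\mathcal E$. Create a tester for each $\epsilon\in\mathcal E'$.
\While{rounds remain}
\State Permanently close each adviser whose balance is below $-W-\iota B$, where $W$ is its budget.
\State Retire the testers that have just failed or succeeded.
\State For each new success at a scale $\epsilon$, open an adviser with scale $\epsilon$ and budget $\epsilon^2T$.
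\State If the set of open advisers has changed, restart the master.
\State Receive $\sigma$, compute the advice \eqref{eq:igw}, and play one regular round.
\State Let each remaining tester request a test with probability \eqref{eq:request}. Broadcast the requests.
\State If there is exactly one request among all players, play the rounds of that test.
\EndWhile
\end{algorithmic}
\end{algorithm}

A player has at most $2\iota$ advisers, each of rate at most $1/P$, so her rates sum to at most $1/4$. Each request has probability at most $1/(\epsilon T)+\epsilon^3/P\le2/P$, so the request probabilities of all players sum to at most $1/2$.

\begin{theorem}\label{thm:upper}
Under Assumption \ref{asp}, Algorithm \ref{alg} has the following guarantees, each with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] A player $i$ who follows it has $\max_{a'}\Reg_i(a')=\Ot(B)$, for any games and any adaptive actions and messages of the other players.
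\item[(b)] In self-play, every $\pi^t$ is a product policy. On any sequence with budget $(\Delta,L)$,
\[
\EqReg=\Ot\big(B+T\,\Psi(B)\big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The proof of (b) fixes the best scale $\epsilon$. If the initial budget suffices at this scale, Lemma \ref{lem:adviser} applies from the start. Otherwise each player accumulates a gap of only $\Ot(\epsilon T)$ before her tester succeeds, and her earnings then fund an adviser for the rest of the horizon. Testers at much larger scales never grow their capital, so they cause little disturbance.
\end{remark}

\begin{corollary}\label{cor}
Let $1\le\Delta,L\le T$ and $B^*=\min\{\Delta^{1/3}T^{2/3},\sqrt{LT}\}$. Among algorithms with individual regret $\Ot(B)$, the optimal worst-case expected equilibrium regret is $\widetilde\Theta(T\Psi(B))$ for $\sqrt T\le B\le B^*$. It is $\widetilde\Theta(B^*)$ for $B\ge B^*$.
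\end{corollary}

\begin{remark}
For $B=\sqrt T$ and $\Delta,L\ge1$, our bound is at most $\Ot(\min\{\Delta^{1/5}T^{4/5},L^{1/4}T^{3/4}\})$. These are the parameter-free rates of \citet{jiang}, and they meet our lower bound at $\Delta=T^{1/6}$ and $L=T^{1/3}$. So $1/5$ and $1/4$ are the largest exponents $\gamma$ for which players with $\Ot(\sqrt T)$ regret can guarantee $\Delta^\gamma T^{1-\gamma}$ for all $\Delta$, and $L^\gamma T^{1-\gamma}$ for all $L$, respectively.
\end{remark}

\section{Conclusions}

We determined the trade-off between individual regret and equilibrium tracking in non-stationary matrix games with bandit feedback. At accuracy $\epsilon$, an allowance $B$ pays for about $B\epsilon$ changes. Players can earn enough for about $T\epsilon^3$ changes, but only when $\epsilon$ is at least of order $B^{-1/3}$.

The bounds are tight in $T$, $B$, $\Delta$ and $L$. We have not optimized their dependence on the size of the game. The lower bound covers Markov games, which contain matrix games. We do not give an upper bound for them that is polynomial in the horizon, and regret against arbitrary opponents is known to be exponential in the horizon in general \citep{liu22}. It remains open whether our rates can be attained without communication, and whether they change when swap regret replaces external regret.

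\appendix

\section{Omitted Proofs in Section \ref{sec:lower}}

Given a matrix $M$ with entries in $[-4,4]$, the row player receives a Bernoulli reward with mean $1/2+M(a,b)/16$, and the column player receives one minus this reward. The means lie in $[1/4,3/4]$. Hence two entries that differ by $d$ give reward laws with KL divergence at most $\frac{16}{3}(d/16)^2=d^2/48$.

For a joint policy with marginals $\pi_1,\pi_2$, let
\[
\Gamma=\max_aM(a,\pi_2)-\min_bM(\pi_1,b)\ge0
\]
be the duality gap. The two players' best deviation gains sum to $\Gamma/16$, so $\Gamma\le32\,\Gap$. It therefore suffices to find a sequence with $\E\sum_t\Gamma^t\ge\epsilon T/64$.

Fix a sequence $M^1,\dots,M^T$ and a column mixture $q$, which may depend on the sequence. Write $(a^t,b^t)$ for the actions played. Adding the regrets against row $0$ and against $q$ gives
\begin{equation}\label{eq:safe}
\E\sum_t\big(M^t(0,b^t)-M^t(a^t,q)\big)\le32B .
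\end{equation}
The left side is also at most $\E\sum_t\Gamma^t$.

Split the horizon into consecutive blocks $I_1,\dots,I_J$ of length at most $2T/J$. Our sequences are constant on blocks, and the mean rewards jump by at most $\epsilon/8$. Let $N_k$ count the rounds of $I_k$ with $a^t\neq0$. Histories include the algorithm's internal randomness.

\begin{proof}[Proof of Proposition \ref{prop:lower}(a)]
Put $f=1/32$, and suppose that $\E\sum_t\Gamma^t\le f\epsilon T/2$ on every sequence in the proposition. Then \eqref{eq:safe} holds with right side $B'=\min\{32B,f\epsilon T/2\}$. Use the games \eqref{eq:game1} with
\[
s=\max\{\epsilon,\;B'/(f\epsilon T)\}\le1/2,
\]
duplicating row $1$ to obtain three rows. Independently, each block uses $M^+$ with probability $f$ and $M^-$ otherwise.

Let $x$ and $y$ be the probabilities of row $1$ (either copy) and column $1$. In $M^+$, row $0$ earns at least $0$ and row $1$ earns at least $\epsilon-2y$. Column $0$ concedes $\epsilon x$ and column $1$ concedes at most $s-x$. So in $M^+$,
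\begin{equation}\label{eq:gamma}
\Gamma\ge x-s\qquad\text{and}\qquad\Gamma\ge\epsilon(1-h),\quad\text{where }h=\min\{1,\,x+2y/\epsilon\}.
\end{equation}
For a process $\phi^t$, write
\[
[\phi]_\pm=\frac1T\sum_t\E[\phi^t\mid\text{the block of $t$ uses }M^\pm].
\]
Our supposition gives $[\Gamma]_+\le\epsilon/2$. By \eqref{eq:gamma}, $[x]_+\le2s$ and $[h]_+\ge1/2$.

Apply \eqref{eq:safe} with $q$ equal to column $0$, and average over the sequence:
\[
(1-f)[sy+\epsilon x]_-+f[sy-\epsilon x]_+\le B'/T\le f\epsilon s .
\]
Since $[x]_+\le2s$, we obtain $[y/\epsilon+x/s]_-\le3f/(1-f)\le4f$. In particular, $[h]_-\le8f=1/4$ and $[x]_-\le4fs$.

Now compare the laws of the history through block $k$, given that this block uses $M^-$ or $M^+$. By the chain rule, their KL divergence is at most $\epsilon^2\E_-[N_k]/12$, where $\E_-$ refers to the first law. Also $\sum_k\E_-[N_k]=T[x]_-$. Pinsker's and Jensen's inequalities give
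\[
[h]_+-[h]_-\le\sum_k\frac{|I_k|}{T}\sqrt{\frac{\epsilon^2\E_-[N_k]}{24}}
\le\sqrt{\frac{fs\epsilon^2T}{3J}}
\le\sqrt{\frac{32(B\epsilon+T\epsilon^3)}{3J}}<\frac14 .
\]
This contradicts $[h]_+\ge1/2$ and $[h]_-\le1/4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}(b)]
Let $\xi_1,\dots,\xi_J$ be independent uniform signs and let $\theta_0=0$. Set $\theta_k=\theta_{k-1}+2\epsilon\xi_k$ if $|\theta_{k-1}|\le1/2$, and $\theta_k=\theta_{k-1}$ otherwise. This is a martingale in $[-1,1]$. By Kolmogorov's maximal inequality, it leaves $[-1/2,1/2]$ with probability at most $16\epsilon^2J\le1/4$. Block $k$ uses the game $M_{\theta_k}$ from \eqref{eq:game2}.

Apply \eqref{eq:safe} with the mixture $q$ of mean $\theta_J$. For $t\in I_k$, the summand is $\epsilon|a^t|-a^t(\theta_J-\theta_k)$. The signs after $\xi_k$ are independent of everything up to round $t$, so the second term has mean zero when we average over the sequence. Hence
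\begin{equation}\label{eq:samples}
\sum_k\E[N_k]\le32B/\epsilon .
\end{equation}

If the column player's mean action is $y$, the best row in $M_\theta$ earns at least $|y-\theta|-\epsilon$. The column mixture of mean $\theta$ concedes at most $0$. Thus $\Gamma\ge|y-\theta|-\epsilon$. It follows that the duality gaps of any one policy in $M_{\theta+2\epsilon}$ and $M_{\theta-2\epsilon}$ sum to at least $2\epsilon$.

Condition on the past $\mathcal H$ before block $k$, including the earlier signs, and suppose $|\theta_{k-1}|\le1/2$. Let $d_k$ be the total variation distance between the laws of the block's history under $\xi_k=1$ and $\xi_k=-1$. Each round with $a^t\ne0$ contributes KL divergence at most $\epsilon^2/3$ in either direction, and other rounds contribute nothing. Averaging Pinsker's inequality over the two directions gives $d_k^2\le\epsilon^2\E[N_k\mid\mathcal H]/6$.

Integrating the sum of the two duality gaps against the common part of the two laws gives $\E[\Gamma^t\mid\mathcal H]\ge\epsilon(1-d_k)$ for $t\in I_k$. By Jensen's inequality and \eqref{eq:samples},
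\[
\E\sum_t\Gamma^t\ge\epsilon\sum_k|I_k|\Big(\frac34-\sqrt{\epsilon^2\E[N_k]/6}\Big)
\ge\epsilon T\Big(\frac34-\sqrt{\frac{32B\epsilon}{3J}}\Big)\ge\frac{\epsilon T}2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Assume $\Psi(B)>0$ and let $c_0=1/400$. Consider the two choices
\begin{align*}
\epsilon&=c_0\min\{\alpha,\beta\},& J&=\lceil200(B\epsilon+T\epsilon^3)\rceil;\\
\epsilon&=c_0\min\{\alpha,B^{-1/3}\},& J&=\lceil200B\epsilon\rceil .
\end{align*}
In both, $\epsilon\le c_0$ and so $J\le T$. The inequality $\epsilon\le c_0\alpha$ gives $B\epsilon\le c_0L$ and $B\epsilon^2\le c_0^2\Delta$. The inequality $\epsilon\le c_0\beta$ gives $T\epsilon^3\le c_0^3L$ and $T\epsilon^4\le c_0^4\Delta$. So both choices have $J-1\le L$ and $(J-1)\epsilon\le\Delta$, and the sequences of Proposition \ref{prop:lower} have budget $(\Delta,L)$.

The first choice satisfies (a). The second satisfies (b), because $J\epsilon^2\le200c_0^3+c_0^2\le1/64$. The larger of the two values of $\epsilon$ is at least $c_0\Psi(B)/2$.
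\end{proof}

\section{Omitted Proofs in Section \ref{sec:warmup}}

We use two concentration bounds for processes of length at most $2T$. Here $\E_t$ is the conditional expectation before step $t$.
\begin{enumerate}
\item[(C1)] A martingale that starts at $0$ and has increments bounded by $2$ has absolute value at most $\sqrt{\tau\iota}$ after $\tau$ steps, for every $\tau$.
\item[(C2)] If $|Y_t|\le1$ and $\E_tY_t^2\le4\E_tY_t$, then for every $\tau$,
\[
\Big|\sum_{t\le\tau}(Y_t-\E_tY_t)\Big|\le\frac12\sum_{t\le\tau}\E_tY_t+\iota .
\]
In particular, this applies when $Y_t\in[0,1]$.
\end{enumerate}
The first is Azuma's inequality with a union bound. The second follows from Ville's inequality and the bound $\E_te^{\lambda Y_t}\le\exp((\lambda+4\lambda^2)\E_tY_t)$ for $\lambda=\pm1/8$.

We apply these bounds and Lemma \ref{lem:ix} to polynomially many processes in $m,A,T$, some of which start at stopping times. If the constant in $\iota$ is large enough, all applications hold together with probability at least $1-\delta/2$. We work on this event.

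The next lemma follows the analysis of \citet{neu}.

\begin{lemma}\label{lem:ix}
Run EXP3-IX with $\eta\le1$ on $k\le A+2\iota$ arms. Suppose the loss of the drawn arm $e^t$ has conditional mean $\mu^t(e^t)$, where $\mu^t$ is determined before the draw. Then $\|p^{t+1}-p^t\|_1\le2\eta$, and for all $\tau$ and $e$,
\[
\sum_{t\le\tau}\big(\ip{p^t}{\mu^t}-\mu^t(e)\big)\lesssim1/\eta+\eta\tau .
\]
\end{lemma}

\begin{proof}
The update removes a mass $d\le\min\{\eta,p^t(e^t)\}$ from one arm. After renormalization, that arm has lost $d(1-p^t(e^t))/(1-d)\le\eta$, and no other arm has lost anything. This proves the first claim.

Let $\tilde\ell^t(e)=\ell^t\mathbf 1[e=e^t]/(p^t(e)+\eta)$. Then $\ell^t=\ip{p^t}{\tilde\ell^t}+\eta\|\tilde\ell^t\|_1$ and $\ip{p^t}{(\tilde\ell^t)^2}\le\|\tilde\ell^t\|_1$. The second-order bound for exponential weights with nonnegative losses gives
\[
\sum_{t\le\tau}\ell^t-\sum_{t\le\tau}\tilde\ell^t(e)\le\frac{\log k}\eta+\frac{3\eta}2\sum_{t\le\tau}\|\tilde\ell^t\|_1 .
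\]
With $w=\eta\ell^t\mathbf 1[e=e^t]/p^t(e)$, we have $\eta\tilde\ell^t(e)\le w/(1+w)\le\log(1+w)$. Hence $\E_t\exp(\eta\tilde\ell^t(e))\le\exp(\eta\mu^t(e))$. By Ville's inequality,
\[
\sum_{t\le\tau}\tilde\ell^t(e)\le\sum_{t\le\tau}\mu^t(e)+\iota/\eta\qquad\text{for all $\tau$ and $e$}.
\]
Use this on both sides of the previous bound. Finally, (C1) replaces $\sum\ell^t$ by $\sum\ip{p^t}{\mu^t}$ at a cost $\sqrt{\tau\iota}\lesssim1/\eta+\eta\tau$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:master}]
In self-play, condition on the history before round $t$. Against arbitrary opponents, condition also on $a^t_{-i}$, which is conditionally independent of player $i$'s draws in that round.

In either case, an arm with strategy $z$ has mean loss $(1-\ip{v_i^t}{z})/2$. By Lemma \ref{lem:ix}, one run of the master has regret $\lesssim B+T/B\le2B$ against each of its arms. Each adviser opens and closes at most once, so there are at most $4\iota+1$ runs. This proves (i).

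The increment of the balance of a component $e$ lies in $[-1,1]$ and has conditional mean $\rho_e\ip{v_i^t}{z_e^t-x_i^t}$. So (ii) follows from (C1) and $\sqrt{2T\iota}\le\iota B$.
\end{proof}

\begin{lemma}\label{lem:partition}
The horizon can be split into at most $J(\epsilon)$ intervals, each with total variation at most $\epsilon$. Consequently, $\sum_{t\le T}\omega_t(n)\le\epsilon T+nJ(\epsilon)$ for every $n$.
\end{lemma}

\begin{proof}
Take maximal such intervals from left to right. Every interval but the last, together with the step that leaves it, has variation above $\epsilon$ and contains a switch. This bounds their number. We have $\omega_t(n)\le\epsilon$ unless $t$ is among the last $n$ rounds of its interval, and $\omega_t(n)\le1$ always.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:adviser}]
All sums run over the regular rounds in which $e$ is open. For a predictable sequence of functions $f^t:\A\to[0,1]$, define
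\begin{align*}
Y_t(f)&=\mathbf 1[\text{trial of }e]\Big((f^t(a^t)-r_i^t)^2-(u_i^t(a^t)-r_i^t)^2\Big),\\
Q_t(f)&=\E_{a\sim z_e^t\times\pi^t_{-i}}\big(f^t(a)-u_i^t(a)\big)^2 .
\end{align*}
The players randomize independently, so $\E_tY_t(f)=\rho Q_t(f)$. Also $|Y_t(f)|\le1$ and $\E_tY_t(f)^2\le4\rho Q_t(f)$, so (C2) applies.

By Lemma \ref{lem:partition} and Assumption \ref{asp}, some $f_*\in\mathcal F_i^T$ has at most $J(\epsilon)$ pieces and satisfies $\|f_*^t-u_i^t\|_\infty\le\epsilon+1/T\le2\epsilon$ for all $t$. At most $(Te^D)^j$ sequences have $j$ pieces, so the initial weights sum to at most $1$.

The function $x\mapsto\exp(-(x-r)^2/2)$ is concave on $[0,1]$ for $r\in[0,1]$. Each trial therefore multiplies the total weight by at most $\exp(-(\hat u^t(a^t)-r_i^t)^2/2)$. Comparing the total weight with the weight of $f_*$ gives
\[
\sum Y_t(\hat u)\le\sum Y_t(f_*)+2J(\epsilon)\log(2Te^D).
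\]
Applying (C2) to both sums and using $Q_t(f_*)\le4\epsilon^2$, we get
\begin{equation}\label{eq:est}
\sum Q_t(\hat u)\lesssim\epsilon^2T+J(\epsilon)/\rho .
\end{equation}

Now fix a round. Write $z=z_e^t$, $v=v_i^t$ and $d=v-\hat v$, and let $a^*$ maximize $v$. By \eqref{eq:igw}, $\hat v(a^*)-\hat v(a)=\epsilon(1/z(a)-1/z(a^*))$. Averaging over $a\sim z$ gives
\[
\hat v(a^*)-\ip{\hat v}{z}\le\epsilon A-\epsilon/z(a^*).
\]
By the AM--GM inequality,
\[
d(a^*)\le\frac{\epsilon}{z(a^*)}+\frac{z(a^*)d(a^*)^2}{4\epsilon},\qquad
-\ip{d}{z}\le\epsilon+\frac{\ip{z}{d^2}}{4\epsilon}.
\]
Adding the three inequalities yields $v(a^*)-\ip{v}{z}\le(A+1)\epsilon+\ip{z}{d^2}/(2\epsilon)$. Since $\sigma=\pi^t$, Jensen's inequality gives $\ip{z}{d^2}\le Q_t(\hat u)$. Summing and using \eqref{eq:est} completes the proof.
\end{proof}

\section{Omitted Proofs in Section \ref{sec:main}}

\subsection{Analysis of a Single Tester}

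\begin{proof}[Proof of Lemma \ref{lem:test}]
The balance changes by at most $1$ per round, so $|Z|\le n$.

During the test, no master is restarted and no advice changes. By Lemma \ref{lem:ix}, every player $j$ has $\|x_j^s-x_j^t\|_1\le2n/B\le2\epsilon$ for $t<s\le t+n$. For $j\ne i$ the components are those of round $t$, so \eqref{eq:pi} gives $\|\pi_j^s-\pi_j^t\|_1\le2\epsilon$. Hence
\[
\|v_i^s-v_i^t\|_\infty\le\omega_t(n)+2m\epsilon .
\]
Put $E=n(\epsilon+\omega_t(n))$. These bounds show that $\big|\sum_s\ip{v_i^s}{x_i^s}-n\ip{v_i^t}{x_i^t}\big|\lesssim E$.

Let $z^s$ be the tester's strategy, and let $a^*$ maximize $v_i^t$. The bound on $v_i^s-v_i^t$ gives $\sum_s\ip{v_i^s}{z^s}-nv_i^t(a^*)\lesssim E$. For the reverse direction, the tester's mean losses are $(1-v_i^s)/8$, so Lemma \ref{lem:ix} gives
\[
\sum_s\big(v_i^s(a^*)-\ip{v_i^s}{z^s}\big)\lesssim1/\epsilon+\epsilon n=2\epsilon n .
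\]
Together these imply $\big|\sum_s\ip{v_i^s}{z^s-x_i^s}-ng_i^t\big|\lesssim E$. By (C1), $Z$ is within $\sqrt{n\iota}=n\epsilon\sqrt\iota$ of one eighth of this sum.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:capital}]
All sums run over the regular rounds $t\le\tau$ at which the tester has not retired. Let $K_t\in(Pn/2,\,Pn+\epsilon^2T)$ be its capital at round $t$, and let $\chi_t$ indicate that it runs a test after that round. The other testers are all silent with probability at least $1/2$. So, given everything before the requests, $\chi_t$ has mean between $\kappa K_t/(2n)$ and $\kappa K_t/n$. By (C2),
\begin{equation}\label{eq:count}
n\sum\chi_t\le2\kappa T\max_tK_t+n\iota .
\end{equation}
We have $\kappa T\cdot Pn=\epsilon^{-3}\le B$, $\kappa T\cdot\epsilon^2T=\epsilon T/P$ and $n\le B$. This proves (i).

For (ii), put $w_t=\chi_tn/K_t\in[0,2/P]$. Its conditional mean lies in $[\kappa/2,\kappa]$. If $\phi_t\in[0,1]$ is determined before the requests, then (C2) applied to $Pw_t\phi_t/2$ gives
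\begin{equation}\label{eq:weights}
\frac\kappa4\sum\phi_t-\frac{2\iota}P\le\sum w_t\phi_t\le2\kappa\sum\phi_t+\frac{2\iota}P .
\end{equation}
Taking $\phi_t=\epsilon$ and $\phi_t=\omega_t(n)$, and using the hypothesis on the drift, we get
\begin{equation}\label{eq:err}
\sum w_t\big(\epsilon+\omega_t(n)\big)\lesssim1/P .
\end{equation}

Let $Z_t$ be the profit of the test after round $t$, and let $K$ be the capital at time $\tau$. Then
\[
\log\frac K{Pn}=\sum\chi_t\log(1+Z_t/K_t),\qquad|Z_t/K_t|\le2/P\le1/2 .
\]
For $|y|\le1/2$ we have $\min\{y/2,2y\}\le\log(1+y)\le y$. Moreover, if $y\ge y_1-y_2$ with $y_1,y_2\ge0$, then $\min\{y/2,2y\}\ge y_1/2-2y_2$. Lemma \ref{lem:test} and \eqref{eq:err} therefore show that $\log(K/(Pn))$ lies between $\frac1{16}\sum w_tg_i^t$ and $\frac18\sum w_tg_i^t$, up to an additive error $\lesssim1/P$. Apply \eqref{eq:weights} with $\phi_t=g_i^t$. For large enough $P$,
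\begin{equation}\label{eq:log}
\frac{\kappa S}{64}-\frac14\le\log\frac K{Pn}\le\frac{\kappa S}4+\frac14 .
\end{equation}
This holds at the end of every epoch.

The left inequality gives $K\ge e^{-1/4}Pn>Pn/2$, so the tester never fails. Since $K\le Pn+\epsilon^2T+n$, it also gives $\kappa S\lesssim1$, that is, $S\lesssim P\epsilon T$. If $S\le\epsilon T$, the right inequality at all epoch ends up to $\tau$ gives $K_t\le2Pn$. Then \eqref{eq:count} is $\lesssim B$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\noindent\textbf{Individual regret.} We first bound the balances of player $i$ from below, for arbitrary messages. An epoch has at most $1+B\le2B$ rounds, so an adviser with budget $W$ always has balance at least $-W-(\iota+2)B$. A tester always has balance at least $-Pn/2-n\ge-PB$. An adviser with budget $\epsilon^2T$ is opened only after its tester has retired with balance at least $\epsilon^2T$, which covers that budget.

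Hence the negative of the sum of all her balances is always $\lesssim PB$. By \eqref{eq:pi} and Lemma \ref{lem:master}(ii), for either definition of $v_i^t$,
\begin{equation}\label{eq:spend}
\sum_{t\le T}\ip{v_i^t}{x_i^t-\pi_i^t}\lesssim PB .
\end{equation}
With $v_i^t=u_i^t(\cdot,a_{-i}^t)$, we have
\[
\Reg_i(a')=\sum_t\big(v_i^t(a')-\ip{v_i^t}{x_i^t}\big)+\sum_t\ip{v_i^t}{x_i^t-\pi_i^t}+\sum_t\big(\ip{v_i^t}{\pi_i^t}-v_i^t(a_i^t)\big).
\]
The three sums are $\Ot(B)$ by Lemma \ref{lem:master}(i), \eqref{eq:spend} and (C1). This proves (a). For the rest of the proof we consider self-play.

\medskip
\noindent\textbf{Choice of scale.} If $2P(B/T+\Psi(B))>1$, then (b) is trivial. Otherwise, let $\epsilon\in\mathcal E$ be the smallest scale with $\epsilon\ge2P(B/T+\Psi(B))$. Then $B\le\epsilon T=\Ot(B+T\Psi(B))$. We claim that
\begin{equation}\label{eq:feasible}
J(\epsilon)\le W\epsilon/P,\qquad\text{either for $W=B$, or for $W=\epsilon^2T$ with $\epsilon\in\mathcal E'$.}
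\end{equation}

If $\Psi(B)=\alpha$, then $\epsilon\ge2P\alpha$ and $\epsilon\ge2PB/T\ge2P/B$. Each of the two terms of $J(\epsilon)$ is then at most $B\epsilon/(2P)$, so $W=B$ works.

Otherwise $\epsilon\ge2P\beta$ and $\epsilon\ge2PB^{-1/3}$. Each term of $J(\epsilon)$ is then at most $\epsilon^3T/(2P)$. If $\epsilon^2T<B$, then $W=B$ works again. If not, $\epsilon\in\mathcal E'$ and $W=\epsilon^2T$ works. This proves the claim.

Call each player's adviser with this scale and budget her \emph{designated} adviser. By \eqref{eq:feasible}, its rate satisfies $J(\epsilon)/(\rho\epsilon)\le\epsilon T$. The bound in Lemma \ref{lem:adviser} is therefore $\lesssim\epsilon T$.

Next take any $\epsilon'\in\mathcal E'$ with $\epsilon'\ge\epsilon$. Its test length $n'$ is at most $T/B$ and at most $\epsilon^{-2}$. In both cases of \eqref{eq:feasible}, this gives $n'J(\epsilon)\le\epsilon T$. By Lemma \ref{lem:partition}, $\sum_t\omega_t(n')\le2\epsilon T\le2\epsilon'T$. Thus Lemma \ref{lem:capital}(ii) applies to every tester of scale at least $\epsilon$.

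\medskip
\noindent\textbf{Gap and test rounds.} Let $\tau$ be the end of an epoch by which no designated adviser has been closed. Put $G=\sum_i\sum_{t\le\tau}g_i^t$, and let $N$ be the number of test rounds up to $\tau$.

Fix a player $i$. If there are rounds before her designated adviser opens, her tester at scale $\epsilon$ has not retired during them, because it never fails. By Lemma \ref{lem:capital}(ii), these rounds contribute $\lesssim P\epsilon T+N$ to $G$. Once the designated adviser $e$ is open, write
\[
g_i^t=\Big(\max_av_i^t(a)-\ip{v_i^t}{z_e^t}\Big)+\ip{v_i^t}{z_e^t-x_i^t}.
\]
The first terms sum to $\lesssim\epsilon T+N$ by Lemma \ref{lem:adviser}. The second terms sum to $\lesssim B$ by Lemma \ref{lem:master}(i). Hence
\begin{equation}\label{eq:G}
G\lesssim P\epsilon T+N .
\end{equation}

Now consider any tester, of scale $\epsilon'$. If $\epsilon'T\ge G+\epsilon T$, Lemma \ref{lem:capital}(ii) shows that it uses $\lesssim B$ rounds up to $\tau$. Otherwise Lemma \ref{lem:capital}(i) shows that it uses $\lesssim B+(G+\epsilon T)/P$ rounds. There are at most $m\iota$ testers, so
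\begin{equation}\label{eq:N}
N\lesssim\epsilon T+G/P .
\end{equation}
Substituting \eqref{eq:G} into \eqref{eq:N} gives $N\lesssim\epsilon T+N/P$. The hidden factor does not depend on $P$, so for large enough $P$,
\begin{equation}\label{eq:final}
N\lesssim\epsilon T\qquad\text{and}\qquad G\lesssim P\epsilon T .
\end{equation}

\medskip
\noindent\textbf{Designated advisers are never closed.} Let $e$ be an open designated adviser of player $i$, and sum over its open rounds up to $\tau$. By Lemma \ref{lem:adviser} and \eqref{eq:final},
\[
\rho\sum_t\ip{v_i^t}{x_i^t-z_e^t}\le\rho\sum_t\Big(\max_av_i^t(a)-\ip{v_i^t}{z_e^t}\Big)\lesssim\rho(\epsilon T+N)\lesssim\frac WP .
\]
For large enough $P$, the left side is at most $W$. By Lemma \ref{lem:master}(ii), the balance at time $\tau$ is then at least $-W-\iota B$, so $e$ is not closed at the start of the next epoch. By induction over epochs, no designated adviser is ever closed, and \eqref{eq:final} holds for the whole horizon.

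\medskip
\noindent\textbf{Equilibrium regret.} Given the history, the players randomize independently. So $\pi^t$ is a product policy, and each player's best deviation gain is nonnegative. By \eqref{eq:spend} and \eqref{eq:final},
\[
\EqReg\le\sum_i\sum_{t\le T}\Big(g_i^t+\ip{v_i^t}{x_i^t-\pi_i^t}\Big)\lesssim P\epsilon T+PB=\Ot\big(B+T\Psi(B)\big).
\]
This proves (b). \qed

\subsection{Proof of Corollary \ref{cor}}

We have $T\beta\ge B^*$. Also $T\alpha\ge B$ for $B\le B^*$, with equality at $B=B^*$. Hence $T\Psi(B)\ge B$ on $[\sqrt T,B^*]$, and $T\Psi(B^*)=B^*$.

For $B$ in this range, Theorem \ref{thm:upper} with $\delta=1/T$ gives the upper bound in expectation. Theorem \ref{thm:lower} gives the lower bound, since multiplying $B$ by $\Lambda\ge1$ decreases $\Psi(B)$ by at most a factor $\Lambda$.

For $B\ge B^*$, run Algorithm \ref{alg} with allowance $B^*$. Conversely, $\E[\Reg_i(a')]\le\E[\EqReg]$ for every algorithm. So an algorithm whose expected equilibrium regret is always at most $B^*$ is $B^*$-safe. By Theorem \ref{thm:lower}, its expected equilibrium regret is at least $cB^*$ on some sequence. \qed

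\end{document}
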